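# A nested modified Levenberg-Marquardt method with optimal Jacobian complexity along Hölderian regular Newton paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modified Levenberg-Marquardt (MLM) methods spend extra function values in order to save Jacobians. We determine how much can be saved outside the region of superlinear convergence. We treat square systems in $R^n$ whose Jacobian is Hölderian continuous and has smallest singular value at least $c\|F\|^{1-\gamma}$ along the Newton path. The solution may be singular. Ordinary LM steps follow this path to a given residual with $O(1+L)$ Jacobians, where $L$ is an explicit integral. Given the constants of the problem, a nested MLM method with $m$ function values per Jacobian needs only $O(1+L/\log(1+m))$ Jacobians. In particular, one Jacobian and $2^{O(1+L)}$ function values suffice in every dimension. We prove a matching lower bound in the range where a single Newton step is only guaranteed to remove a small fraction of the residual. It holds for all deterministic algorithms if $m\le n$ and $n$ is at least of order $\log(2+L)$, and for all randomized algorithms if $n$ is at least of order $m^3(m+\log(2+L))$.

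**Keywords:** nonlinear equations, Levenberg-Marquardt method, Hölderian error bound, Jacobian reuse, lower complexity bound

**MSC 2020:** 65H10, 65K05, 65Y20, 90C30

## 1 Introduction

This article concerns the cost of solving the square system

$$F(x)=0, \tag{1.1}$$

where the Jacobian $J$ of $F:R^n\to R^n$ is Hölderian continuous of order $\nu\in(0,1]$:

$$\|J(x)-J(y)\|\le\kappa\|x-y\|^\nu,\quad \forall x,y\in R^n. \tag{1.2}$$

Norms are Euclidean, $\sigma_{\min}$ is the smallest singular value, $X^*$ is the solution set, and $F_k=F(x_k)$.

With $J_k=J(x_k)$, the Levenberg-Marquardt (LM) method [1,2] takes the step

$$d_k^{\rm LM}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k .$$

A Jacobian usually costs much more than a function value. Fan's modified LM (MLM) method [3] therefore adds a second step with the same matrix,

$$d_k^{\rm MLM}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(x_k+d_k^{\rm LM}). \tag{1.3}$$

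This raises the local order from two to three under a local error bound and a Lipschitz Jacobian. More steps give higher orders [4,5], as in the work of Shamanskii [6] and Brent [7] on Newton's method.

Many singular systems satisfy only a Hölderian local error bound

$$\operatorname{dist}(x,X^*)\le C\|F(x)\|^\gamma,\qquad \gamma\in(0,1]. \tag{1.4}$$

The LM method was analyzed under (1.4) in [8,9]. Zheng, Chen and Tang [10] analyzed the MLM method near a solution when $\gamma>1/(1+\nu)$.

These arguments for reusing a Jacobian depend on its changing very little between evaluations. They do not apply far from a solution. Nor do they apply when $\gamma\le1/(1+\nu)$, as for the Powell singular function that motivates [10]. We ask how many Jacobians any method can save by using function values in these two situations.

Condition (1.4) alone does not lead a descent method to a solution. For example, $F(x)=x|x|(2+\sin(10\log|x|))$ satisfies it with $\gamma=1/2$ and $\nu=1$, but nonzero local minimizers of $|F|$ accumulate at the solution. We impose the Hölderian condition on the path followed by damped Newton and continuation methods [11].

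**Definition 1.1.** Let $R=\|F_0\|>0$. The Newton path from $x_0$ is *Hölderian regular of order* $\gamma\in(0,1]$, with constant $c>0$, if there is a continuous curve $z:(0,R]\to R^n$ with $z(R)=x_0$ and

$$F(z(r))=\frac rR F_0,\qquad \sigma_{\min}(J(z(r)))\ge\sigma(r):=c\,r^{1-\gamma}. \tag{1.5}$$

By the inverse function theorem, $\|z'(r)\|\le1/\sigma(r)$. Hence $z(r)$ tends to a solution $x^*$ as $r\to0$, and $c\gamma\|z(r)-x^*\|\le r^\gamma$. This is (1.4) along the path. For $\gamma<1$ the solution may be singular and nonisolated. The Powell singular function

$$\big(x_1+10x_2,\ \sqrt5(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}(x_1-x_4)^2\big)^T$$

has such a path, with $\gamma=1/2$, from every point at which its last two components are nonzero.

At residual $r$, conditions (1.2) and (1.5) guarantee that a linearization is accurate over a distance of order $(\sigma(r)/\kappa)^{1/\nu}$. The corresponding decrease of the residual, and the number of steps needed to reach residual $\varepsilon\in(0,R)$, are measured by

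$$w(r)=\kappa^{-1/\nu}\sigma(r)^{1+1/\nu},\qquad L=\int_\varepsilon^R\frac{dr}{\min\{w(r),r\}}. \tag{1.6}$$

Note that $w(r)$ is proportional to $r^{1+\beta}$, where $\beta=(1-\gamma(1+\nu))/\nu$. As $\varepsilon\to0$, $L$ grows like $\varepsilon^{-\beta}$ if $\gamma<1/(1+\nu)$, and like $\log(1/\varepsilon)$ if $\gamma=1/(1+\nu)$. For $\gamma=\nu=1$ and $\varepsilon\ge c^2/\kappa$, it equals $\kappa(R-\varepsilon)/c^2$.

Our main result is that, with $m$ function values per Jacobian, the worst-case number of Jacobians is

$$\Theta\left(1+\frac{L}{\log(1+m)}\right), \tag{1.7}$$

with constants depending only on $\nu$. The upper bound holds for all $m$ and $n$, for an algorithm that knows $\kappa,\nu,c,\gamma$. The lower bound assumes

$$w(r)\le\eta r,\quad\forall r\in[\varepsilon,R], \tag{1.8}$$

for a small $\eta=\eta(\nu)$, which excludes the range in which full Newton steps are guaranteed to succeed. It holds for all deterministic algorithms when $n\ge5$, $m\le n$ and $nL\le\exp((n-1)/8)$. It holds for all randomized algorithms when $n\ge Cm^3(m+\log(2+L))$.

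Under the deterministic hypotheses, and for $L\ge C\log n$, it follows that the complexity without derivatives is $\Theta(nL/\log n)$. At the order $\gamma=1/(1+\nu)$, we also prove a deterministic lower bound in fixed dimension $n\ge3m+1$, for homeomorphisms that satisfy (1.4) on all of $R^n$.

To our knowledge, the best previous bound for $\gamma=\nu=1$ is of order $\kappa R/c^2$ Jacobians; see Nesterov [12]. Yudin and Gasnikov [13] show that this is optimal for methods confined to the span of the observed Jacobian rows. Their hard problem is one equation in many unknowns. For a square nonsingular Jacobian that span is all of $R^n$, so their model gives no bound here. Trade-offs between gradients and Hessians are known in minimization [14,15], where the derivative of the gradient is symmetric. Liu, Luo and Lui [16] reuse the LM matrix, but need a fresh product $J(x)^TF(x)$ at every step, which a function value does not provide.

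Our algorithm is a matrix-free form of the Schulz update [17] used in Newton-Moser (Ulm) methods [18], with difference quotients as in [19]. The lower bound uses Nemirovsky's rotation argument [20], a reduction to block Krylov spaces in the spirit of [21], and a hidden tube in the spirit of [22]. It is known that solving a general orthogonal linear system takes order $n$ forward products [23]. We need to join such a system to the identity by a path of only logarithmic length, so that it stays hard when every matrix on the path may be queried. This is the main new ingredient.

Section 2 presents the algorithm and its complexity. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 A nested MLM algorithm

In this section, we apply the correction (1.3) recursively and bound the number of evaluations.

The MLM step applies an approximate inverse, measures the remaining residual with one function value, and applies the same inverse again. This roughly squares the relative error of the inverse. We use the gain to move to the next point of the path, and treat the whole two-step procedure as the approximate inverse there.

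For an increment $h_k>0$, define

$$\Delta_k(d)=\frac{\|d\|}{h_k}\left(F\Big(x_k+h_k\frac d{\|d\|}\Big)-F_k\right),\qquad\Delta_k(0)=0.$$

**Algorithm 2.1.** Given $x_0$, $0<\varepsilon<R$, an integer $m\ge1$, and $\kappa,\nu,c,\gamma$. Set $D=\lfloor\log_2(m+1)\rfloor$, $\theta=32^{-1/\nu}/3$, $r_0=R$ and $k:=0$.

*Step 1.* If $\|F_k\|\le\varepsilon$, stop. Otherwise set

$$\sigma_k=\sigma(r_k),\quad\delta_k=\theta\min\{w(r_k),r_k\},\quad h_k=\delta_k/\sigma_k,\quad r_{k+1}=r_k-\delta_k .$$

*Step 2.* If $D$ divides $k$, compute a matrix $J_k$ with $\|J_k-J(x_k)\|\le\sigma_k/64$, for instance $J(x_k)$ itself, and define

$$P_k(g)=(J_k^TJ_k+\lambda_kI)^{-1}J_k^Tg,\qquad\lambda_k=\sigma_k^2/16. \tag{2.1}$$

Otherwise define

$$P_k(g)=d+P_{k-1}\big(g-\Delta_k(d)\big),\quad\text{where } d=P_{k-1}(g). \tag{2.2}$$

*Step 3.* Set

$$x_{k+1}=x_k-P_k\Big(F_k-\frac{r_{k+1}}RF_0\Big),$$

evaluate $F_{k+1}$, set $k:=k+1$, and return to Step 1.

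The map (2.2) is a recursive procedure and need not be linear. We call the $D$ iterations that share a Jacobian a *cycle*. Throughout, $F_0$ is regarded as given.

**Assumption 2.2.**

(a) The Jacobian satisfies (1.2).

(b) The Newton path from $x_0$ is Hölderian regular of order $\gamma$ with constant $c$.

Write $z_k=z(r_k)$, $\bar J_k=J(z_k)$, and $B_k=\{x:\|x-z_k\|\le3h_k\}$. Since $h_k\le\theta(\sigma_k/\kappa)^{1/\nu}$, (1.2) gives, for $x,y\in B_k$,

$$\|J(x)-\bar J_k\|\le\frac{\sigma_k}{32},\qquad\|F(y)-F(x)-\bar J_k(y-x)\|\le\frac{\sigma_k}{32}\|y-x\|. \tag{2.3}$$

Also $r_{k+1}\ge(1-\theta)r_k$ and $\theta(1+1/\nu)\le1/48$, so

$$\sigma_k/2\le\sigma_{k+1}\le\sigma_k,\qquad\delta_k/2\le\delta_{k+1}\le\delta_k .$$

In particular $\|z_{k+1}-z_k\|\le\delta_k/\sigma_{k+1}\le2h_k$, and hence $z_{k+1}\in B_k$.

**Lemma 2.3.** *Under Assumption 2.2, the points and maps generated by Algorithm 2.1 satisfy*

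(a) $\|F_k-F(z_k)\|\le\delta_k/2$ *and* $\|x_k-z_k\|\le h_k$;

(b) $\|g-\bar J_kP_k(g)\|\le\|g\|/8$ *for all* $g\in R^n$.

**Proof.** We use induction. Statement (a) is trivial for $k=0$.

Suppose that (a) holds at $k$ and that $D$ divides $k$. Then $\|J_k-\bar J_k\|\le3\sigma_k/64$, so $\sigma_{\min}(J_k)\ge61\sigma_k/64$. The singular value decomposition of $J_k$ gives

$$\|I-\bar J_kP_k\|\le\frac{\lambda_k}{\sigma_{\min}(J_k)^2}+\frac{\|J_k-\bar J_k\|}{\sigma_{\min}(J_k)}\le\frac1{16}\Big(\frac{64}{61}\Big)^2+\frac3{61}<\frac18,$$

which is (b).

Next suppose that (a) and (b) hold at $k$. By (b),

$$\|P_k(g)\|\le\frac{9\|g\|}{8\sigma_k},\qquad\text{so}\qquad\frac{\sigma_k}{32}\|P_k(g)\|\le\frac{\|g\|}{24}. \tag{2.4}$$

Take $g=F_k-F(z_{k+1})$. Then $\|g\|\le3\delta_k/2$, so $\|x_{k+1}-z_k\|\le h_k+27h_k/16$ and $x_{k+1}\in B_k$. From (b), (2.3) and (2.4),

$$\|F_{k+1}-F(z_{k+1})\|\le\Big(\frac18+\frac1{24}\Big)\|g\|\le\frac{\delta_k}4\le\frac{\delta_{k+1}}2 .$$

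By (2.3), the left side is at least $\frac{31}{32}\sigma_k\|x_{k+1}-z_{k+1}\|$. This proves (a) at $k+1$.

It remains to prove (b) at $k+1$ when $D$ does not divide $k+1$. Since $z_{k+1}\in B_k$, (b), (2.3) and (2.4) give

$$\|g-\bar J_{k+1}P_k(g)\|\le\|g\|/6,\quad\forall g\in R^n. \tag{2.5}$$

Let $d=P_k(g)$ and $\hat g=g-\Delta_{k+1}(d)$. Both points used by $\Delta_{k+1}$ lie in $B_{k+1}$, so

$$\|\Delta_{k+1}(d)-\bar J_{k+1}d\|\le\sigma_{k+1}\|d\|/32\le\|g\|/24 .$$

Hence $\|\hat g\|\le5\|g\|/24$. Applying (2.5) to $\hat g$, we obtain

$$\|g-\bar J_{k+1}P_{k+1}(g)\|\le\|\hat g-\bar J_{k+1}P_k(\hat g)\|+\|\Delta_{k+1}(d)-\bar J_{k+1}d\|\le\frac{11}{144}\|g\|\le\frac{\|g\|}8 .\qquad\square$$

**Theorem 2.4.** *Under Assumption 2.2, Algorithm 2.1 finds a point with $\|F\|\le\varepsilon$ using at most*

$$N=\left\lceil\frac{L/\theta+2}{\lfloor\log_2(m+1)\rfloor}\right\rceil$$

*Jacobians and at most $mN$ function values. Each Jacobian can be replaced by $n$ further function values. If $\gamma=1/(1+\nu)$, the residual after $j$ cycles is at most $2R(m+1)^{-\alpha j}$, where $\alpha>0$ depends only on $\kappa,\nu,c$.*

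**Proof.** Let $k$ be the first index with $r_k\le\varepsilon$. Since $\min\{w(r),r\}$ is nondecreasing, each interval $[r_{i+1},r_i]$ with $i\le k-2$ contributes at least $\theta$ to $L$. So $k\le L/\theta+1$. If the algorithm has not stopped earlier, Lemma 2.3 gives

$$\|F_{k+1}\|\le r_{k+1}+\delta_{k+1}/2\le r_k\le\varepsilon.$$

There are therefore at most $L/\theta+2$ iterations, and at most $N$ cycles.

If $k\equiv i\pmod D$ with $0\le i<D$, then by (2.2) one application of $P_k$ uses at most $2^i-1$ function values. Including the values at the new iterates, a cycle uses at most $\sum_{i<D}2^i\le m$ of them.

Coordinate forward differences with increment $t$ approximate $J(x_k)$ within $\sqrt n\,\kappa t^\nu$. This is admissible in Step 2 for small $t$.

Finally, if $\gamma=1/(1+\nu)$, then $\delta_k/r_k$ is a positive constant depending only on $\kappa,\nu,c$. The last claim follows from $\|F_k\|\le2r_k$ and $D\ge\frac12\log_2(m+1)$. $\square$

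The linear algebra in a cycle consists of one factorization and at most $m$ solves with it.

## 3 Optimality of Algorithm 2.1

In this section, an *algorithm* is any rule that chooses the next point, and whether to evaluate $F$ or $J$ there, from all earlier answers. It knows $n,\kappa,\nu,c,\gamma,\varepsilon,x_0$ and $F_0$. Its memory and arithmetic are unrestricted. It *succeeds* when it evaluates $F$ at a point with $\|F\|\le\varepsilon$. We may assume that it never stops asking, and we write $N_J$ and $N_F$ for the numbers of Jacobians and function values used so far.

Fix an integer $m\ge1$ and put

$$\Lambda=30m,\qquad\ell=\log(1+\Lambda).$$

Fix a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $0\le\varphi'\le2$. From now on $d$ denotes a dimension, and $b$ is a fixed unit vector in $R^d$. Implied constants in $O(\cdot)$ are absolute.

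### 3.1 Properties of a path of orthogonal matrices

Call a matrix $S\in R^{d\times d}$ *admissible* if $S^T=-S$ and $\|S\|\le\Lambda$. Define

$$Q_S(t)=(I-tS)(I+tS)^{-1},\qquad t(s)=\frac{\exp(\ell\varphi(s/\ell))-1}{\Lambda}\in[0,1],$$

$$A_S(s)=Q_S(t(s)),\qquad U_S=Q_S(1).$$

These matrices are orthogonal. We have $A_S(s)=I$ for $s\le0$ and $A_S(s)=U_S$ for $s\ge\ell$.

**Lemma 3.1.** *For admissible $S$, we have $\|A_S'(s)\|+\|A_S''(s)\|=O(1)$.*

**Proof.** The matrix $S$ is normal with imaginary eigenvalues. So $\|(I+tS)^{-1}\|\le1$ and

$$\|S(I+tS)^{-1}\|\le\min\{\Lambda,1/t\}\le2/(t+1/\Lambda).$$

From $Q_S(t)=2(I+tS)^{-1}-I$ we get $\|Q_S'\|\le4/(t+1/\Lambda)$ and $\|Q_S''\|\le16/(t+1/\Lambda)^2$. Both $t'(s)$ and $t''(s)$ are $O(t(s)+1/\Lambda)$, and the chain rule gives the claim. $\square$

Thus the path from $I$ to $U_S$ has length $O(\log(1+m))$. We show that $m$ products with matrices on this path do not suffice to solve $U_Sv=b$.

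Let $d\mu_0=d\omega/(\pi(1+\omega^2))$. Let $\mu$ be the restriction of $\mu_0$ to $[-\Lambda,\Lambda]$, normalized to have mass one. For $t_1,\dots,t_j\in[0,1]$, put

$$E(t_1,\dots,t_j)=\Big\{\frac pq:\ p\text{ a real polynomial},\ \deg p\le j\Big\},\qquad q(z)=\prod_{i=1}^j(1+t_iz).$$

Give this real space the inner product $\operatorname{Re}\int f(\mathrm i\omega)\overline{g(\mathrm i\omega)}\,d\mu$, with norm $\|\cdot\|_\mu$. It has dimension $j+1$ and contains the constant $1$. If $f\in E(t_1,\dots,t_j)$, then both $f$ and $f/(1+tz)$ belong to $E(t_1,\dots,t_j,t)$.

**Lemma 3.2.** *If $j\le3m$, $g\in E(t_1,\dots,t_j)$ and $g(1)=1$, then $\|g\|_\mu\ge3/4$.*

**Proof.** Put $N=3m$, so that $\Lambda=10N$, and write $g=p/q$. The Legendre polynomial of degree $i$ is at most $(2|x|)^i$ in modulus for real $|x|\ge1$. Expanding $p(\mathrm i\Lambda x)$ in these polynomials and using the Cauchy-Schwarz inequality, we obtain, for $|\omega|\ge\Lambda$,

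$$|p(\mathrm i\omega)|\le(N+1)\Big(\frac{2|\omega|}\Lambda\Big)^N\Big(\frac1{2\Lambda}\int_{-\Lambda}^\Lambda|p(\mathrm i\omega')|^2d\omega'\Big)^{1/2}.$$

The modulus $|q(\mathrm i\omega)|$ is nondecreasing in $|\omega|$, and the density of $\mu$ is at least $1/(\pi(1+\Lambda^2))$. Hence

$$|g(\mathrm i\omega)|\le(N+1)\sqrt{\pi\Lambda}\,(2|\omega|/\Lambda)^N\|g\|_\mu,\qquad|\omega|\ge\Lambda. \tag{3.1}$$

By Poisson's formula, $\int\log|\mathrm i\omega-a|\,d\mu_0\ge\log|1-a|$ for complex $a$, with equality if $\operatorname{Re}a\le0$. All zeros of $q$ are negative. Factoring $p$ and $q$ therefore gives

$$0=\log|g(1)|\le\int\log|g(\mathrm i\omega)|\,d\mu_0.$$

Use Jensen's inequality on $[-\Lambda,\Lambda]$ and (3.1) outside it. Then

$$0\le\log\|g\|_\mu+\frac2{\pi\Lambda}\Big(\log(N+1)+\tfrac12\log(\pi\Lambda)+N(1+\log2)\Big).$$

The bracket is at most $4N$ because $N\ge3$. So $\|g\|_\mu\ge\exp(-4/(5\pi))>3/4$. $\square$

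A *product query* is a pair $(s,v)\in R\times R^d$, and it asks for $A_S(s)v$.

**Lemma 3.3.** *Let $d\ge3m+1$. Up to $m$ adaptive product queries can be answered so that, whenever the queries end, some admissible $S$ agrees with all the answers and satisfies*

$$\|U_Sv-\rho b\|\ge\rho/2\quad\text{for every queried } v\text{ and every }\rho>0. \tag{3.2}$$

**Proof.** We maintain a space $E=E(t_1,\dots,t_j)$ and a linear isometry $V:E\to R^d$. Initially $E$ consists of the constants and $V1=b$.

Given $(s,v)$, put $t=t(s)$. Append the parameter $0$ to $E$, and extend $V$ so that its range contains $v$. Write $v=Vf$. Then append the parameters $t$ and $1$, and extend $V$ isometrically in any way. Answer with

$$V\Big(\frac{2f}{1+tz}-f\Big).$$

The dimension of $E$ never exceeds $3m+1$, so these extensions exist.

When the queries end, let $\Pi$ be the orthogonal projection onto the final space $E$. Define $S(Vg)=V\Pi(zg)$ for $g\in E$, and $S=0$ on $(VE)^\perp$. Multiplication by $z=\mathrm i\omega$ is skew and has norm at most $\Lambda$, so $S$ is admissible.

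For each query, $f$ and $f/(1+tz)$ lie in $E$. Hence $(I+tS)V(f/(1+tz))=v$, and the answer equals $Q_S(t)v$. The same identity with $t=1$ gives

$$\rho b-U_Sv=\rho Vg,\qquad g=1-\frac{1-z}{1+z}\,\frac f\rho\in E .$$

Since $g(1)=1$, Lemma 3.2 yields (3.2). $\square$

For randomized algorithms, $S$ must be chosen in advance.

**Lemma 3.4.** *Let $n_0=360m^2(3m+1)$, let $M>m$ be an integer, and let $d\ge2n_0M$. There is a random admissible $S$ such that, for every deterministic strategy making at most $m$ adaptive product queries, (3.2) fails with probability at most $n_02^m(5/6)^M$.*

**Proof.** Put $N=3m$. Divide $[0,\Lambda]$ into $40N^2$ intervals of length $1/(4N)$. On each, take the $(N+1)$-point Gauss rule for the measure $2\mu$. This gives $n_0$ nodes $\omega_l$, with positive weights $\mu_l$ that sum to one.

For $g=p/q$ as in Lemma 3.2, each rule integrates $|p(\mathrm i\omega)|^2$ exactly. On each interval $|q(\mathrm i\omega)|^2$ varies by a factor of at most $\exp(1/4)<4/3$, since its logarithmic derivative is at most $N$. As $|g(\mathrm i\omega)|$ is even,

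$$\sum_l\mu_l|g(\mathrm i\omega_l)|^2\ge\tfrac34\|g\|_\mu^2\ge\tfrac{27}{64}. \tag{3.3}$$

Decompose $R^d$ orthogonally into $n_0$ copies of $\mathbb C^M$ and a remainder, so that the $l$th block $b_l$ of $b$ has squared norm $\mu_l$. Let $S_0$ multiply block $l$ by $\mathrm i\omega_l$ and vanish on the remainder. Put $S=WS_0W^T$, where $W$ is a uniformly random orthogonal matrix that fixes $b$.

We reveal $W$ gradually, using independent standard Gaussian vectors $G_1,\dots,G_m\in R^d$. At each moment $W$ is known on a subspace $X$, initially spanned by $b$, and is conditionally uniform among its orthogonal extensions.

Consider the $i$th query $(s_i,v_i)$. If $v_i\notin WX$, normalize the component of $v_i$ orthogonal to $WX$. Its preimage under $W$ is uniform on the unit sphere of $X^\perp$, so we can generate it by normalizing the projection of $G_i$ onto $X^\perp$. In either case $W^Tv_i\in X+\operatorname{span}\{G_i\}$. We then reveal $W$ on $A_{S_0}(s_i)W^Tv_i$, which determines the answer. By induction,

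$$W^Tv_i=f(S_0)b+\sum_{j\le i}f_j(S_0)G_j,\qquad f,f_j\in E(t(s_1),\dots,t(s_{i-1})).$$

Let $Z_l$ be the complex span of the $l$th blocks of $G_1,\dots,G_m$. Block $l$ of $W^T(b-U_Sv_i/\rho)$ then lies in $g(\mathrm i\omega_l)b_l+Z_l$, where $g$ is formed from $f$ as in Lemma 3.3. If $\operatorname{dist}(b_l,Z_l)^2\ge\frac23\mu_l$ for all $l$, then (3.3) gives

$$\|b-U_Sv_i/\rho\|^2\ge\tfrac23\cdot\tfrac{27}{64}>\tfrac14.$$

Finally, $Z_l$ is a uniformly random $m$-dimensional subspace of $\mathbb C^M$. The squared length of the projection of a fixed unit vector onto it has the Beta$(m,M-m)$ distribution. It exceeds $1/3$ with probability

$$\Pr\{\operatorname{Bin}(M-1,\tfrac13)\le m-1\}\le2^{m-1}(5/6)^{M-1}\le2^m(5/6)^M .$$

A union bound over $l$ finishes the proof. $\square$

### 3.2 Lower bound for the number of evaluations

We now place many of these linear systems, one after another, along a Newton path. Let $d=n-1$, $x=(u,y)\in R\times R^d$ and $x_0=0$.

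*Scales.* Let $K\ge1$ be a constant depending only on $\nu$, to be fixed in Lemma 3.5. Put $K_1=66^{1+1/\nu}K$ and $\eta=\nu/(4K_1)$, and assume (1.8). The solution of

$$r'(\tau)=-K_1w(r(\tau)),\qquad r(0)=R,$$

reaches $\varepsilon$ at $\bar\tau=L/K_1$. On $[0,\bar\tau]$ define a slope $a=66\sigma(r)$ and a width $H=K(a/\kappa)^{1/\nu}$. Then

$$a=\kappa(H/K)^\nu,\qquad r'=-aH. \tag{3.4}$$

With $\zeta=K_1w(r)/r\le\nu/4$, we have

$$(\log H)'=-(1-\gamma)\zeta/\nu,\qquad(\log H)''=(1-\gamma)\beta\zeta^2/\nu,\qquad|\beta|\le1/\nu.$$

Extend $H$ to all real $\tau$ by letting $(\log H)'$ be continuous, linear on $[-1,0]$ and $[\bar\tau,\bar\tau+1]$, and zero beyond. Extend $a$ and $r$ by (3.4). Then $H$ is $C^1$ and piecewise $C^2$, with

$$-\tfrac14\le(\log H)'\le0,\qquad|(\log H)''|\le\tfrac14. \tag{3.5}$$

We identify $u$ with $\tau$ through the bijection $u=\int_0^\tau H$.

*The center curve.* Put

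$$T=\Big\lfloor\frac{\bar\tau-1}{2\ell+2}\Big\rfloor,\qquad\tau_j=\bar\tau-1-(T-j)(2\ell+2),\quad0\le j\le T,$$

and suppose that $T\ge1$. Note that $\tau_0\ge0$. Take admissible matrices $S_0,\dots,S_{T-1}$ and unit vectors $e_0,\dots,e_T\in R^d$. We define a smooth orthogonal matrix $A(\tau)$ and a smooth curve $Y(\tau)$, writing $Y_j=Y(\tau_j)$ and $H_j=H(\tau_j)$.

For $\tau\le\tau_0$, let $A=I$ and $Y=0$. For $\tau=\tau_j+s$ with $j<T$ and $0\le s\le2\ell+2$, put $\rho_j=4H(\tau_j+\ell+1)$ and

$$A(\tau)=\begin{cases}A_{S_j}(s),&s\le\ell+1,\\A_{S_j}(2\ell+1-s),&s\ge\ell+1,\end{cases}$$

$$Y(\tau)=Y_j+\rho_j\varphi(s-\ell)U_{S_j}^Tb+16H_{j+1}\varphi(s-2\ell-1)e_j .$$

Thus $A$ turns from $I$ to $U_{S_j}$, the curve moves by $\rho_jU_{S_j}^Tb$, $A$ turns back, and the curve moves in the direction $e_j$.

Let $\psi(\tau)=\int_{-\infty}^{\tau}\varphi(t-\tau_T)\,dt$ and $\Omega=H_T(1+\psi/2)$. For $\tau\ge\tau_T$, let $A=I$ and $Y=Y_T+H_T\psi e_T$. By (3.5),

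$$H_T/2\le H\le H_T\le\Omega,\qquad a(\tau_T)/2\le a\le a(\tau_T)\qquad(\tau\ge\tau_T). \tag{3.6}$$

*The system.* Let $\chi(t)=1-\varphi(2t-1)$, which equals $1$ for $t\le1/2$ and $0$ for $t\ge1$. With all coefficients evaluated at $\tau$, define

$$F(u,y)=\begin{pmatrix}r+a(\tau_T)H_T\,\psi\,\big[1-\chi(\|y-Y\|/\Omega)\big]\\[2pt] a\,\chi(\|y-Y\|/H)\,A(y-Y)\end{pmatrix}. \tag{3.7}$$

**Lemma 3.5.** *For a suitable $K=K(\nu)$, every map (3.7) satisfies Assumption 2.2, with $F_0=(R,0)$.*

**Proof.** Since $H$ is nonincreasing, the definition of $Y$ and (3.6) give $\|Y'\|\le32H$ and $\|Y''\|=O(H)$. By Lemma 3.1, $A'$ and $A''$ are $O(1)$. Note also that $\partial_u=H^{-1}\partial_\tau$.

The second block of (3.7) is $aH\chi(\|\xi\|)A\xi$, where $\xi=(y-Y)/H$. On $\|\xi\|\le1$, the first and second $x$-derivatives of $\xi$ are $O(1/H)$ and $O(1/H^2)$. By (3.4) and (3.5), those of the block are $O(a)$ and $O(a/H)$. The same bounds hold for $r$, because $\partial_ur=-a$.

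The remaining term vanishes for $\tau\le\tau_T$. For $\tau\ge\tau_T$, the factor $a(\tau_T)H_T\psi$ and its first two $x$-derivatives are $O(a\Omega)$, $O(a)$ and $O(a/H)$, by (3.6). The bracket and its first two derivatives are $O(1)$, $O(1/\Omega)$ and $O(1/(H\Omega))$.

Hence $J$ is continuous and piecewise $C^1$, and there is an absolute constant $C_0\ge1$, independent of $K$, with

$$\|J\|\le C_0\kappa K^{-\nu}H^\nu,\qquad\|J'\|\le C_0\kappa K^{-\nu}H^{\nu-1}.$$

Take $x,\tilde x$ with $H(x)\ge H(\tilde x)$. If $\|x-\tilde x\|\ge H(x)$, use the first bound at both points. Otherwise $H\ge\frac34H(x)$ on the segment between them, since $|dH/du|\le1/4$, and we integrate the second bound. In both cases

$$\|J(x)-J(\tilde x)\|\le2C_0\kappa K^{-\nu}\|x-\tilde x\|^\nu.$$

The choice $K=(2C_0)^{1/\nu}$ gives (1.2).

On the curve $y=Y(\tau)$ we have $F=(r,0)$ and

$$J=a\begin{pmatrix}1&0\\0&A\end{pmatrix}\begin{pmatrix}-1&0\\-Y'/H&I\end{pmatrix}.$$

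The last matrix is its own inverse and has norm at most $33$, so $\sigma_{\min}(J)\ge a/33$. This equals $2\sigma(r)$ on $[0,\bar\tau]$. For $\tau\ge\bar\tau$ it is at least $\sigma(\varepsilon)$, by (3.6). Since $r$ decreases from $r(0)=R$ to $-\infty$, the part of the curve with $0<r\le R$ is the required Newton path. $\square$

**Theorem 3.6.** *There are positive constants $\eta$ and $C_1$, depending only on $\nu$, with the following property. Let $\kappa,c>0$, $\gamma\in(0,1]$ and $0<\varepsilon<R$ satisfy (1.8), and let $m\ge1$ be an integer.*

(a) *Suppose that $n\ge3m+2$ and $nL\le\exp((n-1)/8)$. For every deterministic algorithm there is an $F$ satisfying Assumption 2.2, with $\|F_0\|=R$, on which the algorithm does not succeed before*

$$N_J+\frac{N_F}m\ge\frac L{C_1\log(1+m)}-2. \tag{3.8}$$

(b) *Suppose that $n\ge C_1m^3(m+\log(2+L))$. For every randomized algorithm there is such an $F$ on which the same conclusion holds with probability at least $3/4$.*

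**Proof.** For large $C_1$, the right side of (3.8) is at most $T$. We may therefore assume $T\ge1$ and prove the bound $N_J+N_F/m\ge T$.

Define

$$F^0(u,y)=\big(r+a(\tau_T)H_T\psi,\ 0\big).$$

This map does not depend on the $S_j$ or the $e_j$. Its first component exceeds $\varepsilon$ everywhere. Indeed, $r>\varepsilon$ for $\tau<\bar\tau$. For $\tau\ge\bar\tau$ we have $r\ge\varepsilon-a(\tau_T)H_T(\tau-\bar\tau)$ and $\psi>\tau-\bar\tau$.

Call a point *exterior* if either $\tau\le\tau_T$ and $\|y-Y\|\ge H$, or $\tau>\tau_T$ and $\|y-Y\|\ge\Omega$. At an exterior point, $F$ and $F^0$ have the same value and the same Jacobian.

We also need a fact about directions. For fixed $v\in R^d$, a uniformly random unit vector $e$ satisfies $v^Te>\|v\|/2$ with probability at most $\exp(-d/8)$ [24, Lemma 2.2]. Outside this event,

$$\|v-te\|\ge(\|v\|+t)/2,\quad\forall t\ge0. \tag{3.9}$$

In particular, for fewer than $\exp(d/8)$ vectors $v$, a single $e$ satisfies (3.9) for all of them.

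(a) We answer the queries in stages $j=0,\dots,T-1$. A stage ends after $m$ function values or at the first request for a Jacobian, whichever comes first. In total there are at most $mT<nL\le\exp(d/8)$ queries.

At the start of stage $j$, the $S_i$ and $e_i$ with $i<j$ have been fixed. They determine $F$ and $J$ for $\tau\le\tau_j$. We maintain two properties:

1. All answers given at points with $\tau\le\tau_j$ are correct.
2. Every queried point with $\tau>\tau_j$ was answered according to $F^0$ and satisfies $\|y-Y_j\|\ge8H_j$.

During stage $j$, a function query with $\tau\le\tau_j$ is answered correctly. For a function query with $\tau=\tau_j+s$ and $s>0$, we submit $(s,y-Y_j)$ to the procedure of Lemma 3.3, which is started afresh in each stage. If $s\le\ell+1$, then

$$A(\tau)(y-Y(\tau))=A_{S_j}(s)(y-Y_j)-\rho_j\varphi(s-\ell)b,$$

because $A(\tau)=U_{S_j}$ whenever $\varphi(s-\ell)\ne0$. The reply determines this vector, and its norm is $\|y-Y(\tau)\|$. So the reply determines the value (3.7), which we return. If $s>\ell+1$, we return $F^0(u,y)$.

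When the stage ends, and before answering a pending Jacobian request, we fix $S_j$ by Lemma 3.3. Put $\tilde Y=Y_j+\rho_jU_{S_j}^Tb$. Choose $e_j$ so that (3.9) holds with $v=y-\tilde Y$ for all points queried so far, including the pending one.

We must check the points answered according to $F^0$.

- Suppose that $\tau_j<\tau\le\tau_j+\ell+1$. The point was queried in an earlier stage, so $\|y-Y(\tau)\|\ge8H_j-\rho_j\ge H(\tau)$. It is exterior.
- Suppose that $\tau_j+\ell+1<\tau\le\tau_{j+1}$. Then $\|y-\tilde Y\|\ge\rho_j/2\ge2H(\tau)$. This follows from property 2 for earlier stages and from (3.2) for the present one. Here $Y(\tau)=\tilde Y+te_j$ with $t\ge0$, so the point is exterior by (3.9).
- Suppose that $\tau>\tau_{j+1}$. Since $Y_{j+1}=\tilde Y+16H_{j+1}e_j$, (3.9) gives $\|y-Y_{j+1}\|\ge8H_{j+1}$. This also applies to the pending point.

We answer the pending Jacobian request correctly if $\tau\le\tau_{j+1}$, and according to $F^0$ otherwise. Both properties now hold for $j+1$.

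After the last stage, choose $e_T$ so that (3.9) holds for all the vectors $y-Y_T$. Every queried point with $\tau>\tau_T$ then satisfies

$$\|y-Y(\tau)\|\ge(8H_T+H_T\psi)/2\ge\Omega,$$

so it is exterior. All answers are therefore correct for the resulting $F$, which satisfies Assumption 2.2 by Lemma 3.5.

The first component of $F$ exceeds $\varepsilon$ at every queried point. It equals $r$ if $\tau\le\tau_T$, and equals the first component of $F^0$ otherwise. So the algorithm completes $T$ stages without succeeding. Each stage contains a Jacobian or $m$ function values, which proves (a).

(b) Draw the $S_j$ from Lemma 3.4 and the $e_j$ uniformly, all independently. Fix the random choices of the algorithm, and answer its queries as in (a), using the true products with $A_{S_j}$.

Until stage $j$ ends, the answers depend on $S_j$ only through at most $m$ product queries. They do not depend on $e_j$ or on later data. The proof of (a) uses only (3.2) and (3.9). The probability that any of the required instances of these fails is at most

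$$Tn_02^m(5/6)^M+(T+1)mT\exp(-d/8).$$

Take $M$ to be a large constant multiple of $m+\log(2+L)$. For large $C_1$, we have $d\ge2n_0M$ and the displayed probability is at most $1/4$. Averaging over the random choices of the algorithm gives a single $F$ with the stated property. $\square$

**Corollary 3.7.** *Assume (1.8), $n\ge5$ and $nL\le\exp((n-1)/8)$. Consider deterministic algorithms that succeed on every $F$ satisfying Assumption 2.2 with $\|F_0\|=R$. All constants below depend only on $\nu$.*

(i) *For $1\le m\le n$, the least $N$ such that $N$ Jacobians and $mN$ function values suffice is $\Theta(1+L/\log(1+m))$.*

(ii) *If $L\ge C_2\log n$, the least number of function values that suffices without Jacobians is $\Theta(nL/\log n)$.*

(iii) *With one Jacobian, $2^{C_2(1+L)}$ function values suffice, and $\lfloor\min\{(n-2)/3,\ \exp(L/C_2)-1\}\rfloor$ are necessary.*

*Under the dimension condition of Theorem 3.6(b), statement (i) also holds for randomized algorithms that succeed with probability at least $1/2$.*

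**Proof.** The upper bounds follow from Theorem 2.4, with $m=n$ in (ii) and $m=2^{\lceil L/\theta\rceil+2}$ in (iii).

For the lower bounds, put $\bar m=\lfloor(n-2)/3\rfloor\ge n/7$. In (i), apply (3.8) with $\min\{m,\bar m\}$ in place of $m$. This gives $8N+2\ge L/(C_1\log(1+m))$. Also $N\ge1$, since $\varepsilon<R$. In (ii), apply (3.8) with $\bar m$ and $N_J=0$.

In (iii), take $C_2\ge4C_1$ and let $m$ be the stated integer. If $m\ge1$, the right side of (3.8) is at least $2$, so $N_F\ge m$.

The last claim follows from Theorem 3.6(b) in the same way as (i). $\square$

### 3.3 Convergence rate at the order $\gamma=1/(1+\nu)$

The maps (3.7) depend on $\varepsilon$ and are singular away from a tube. At the endpoint of the range studied in [10], both features can be removed, and the dimension can be kept fixed.

**Theorem 3.8.** *There are absolute constants $\kappa,c>0$ with the following property. Let $\gamma=1/(1+\nu)$ and $n\ge3m+1$. For every deterministic algorithm there is a $C^1$ homeomorphism $F$ of $R^n$, with $\|F_0\|=1$ and with zero $x^*$, such that (1.2) holds, $J(x^*)=0$, and*

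$$c\|x-x^*\|\le\|F(x)\|^\gamma,\qquad\sigma_{\min}(J(x))\ge c\|F(x)\|^{1-\gamma},\qquad\forall x\in R^n. \tag{3.10}$$

*Every point $x$ that the algorithm queries after $N_J$ Jacobians and $N_F$ function values satisfies*

$$\|F(x)\|^\gamma\ge\tfrac12(248m)^{-(1+N_J+N_F/m)}. \tag{3.11}$$

**Proof.** Take $d=n$, translate so that $\|x_0\|=1$, and put $\rho_j=(8(1+\Lambda))^{-j}$. For admissible $S_1,S_2,\dots$ define

$$\Phi_j(x)=A_{S_j}\Big(\log\frac{2\rho_j(1+\Lambda)}{\|v\|}\Big)v-\rho_jb,\qquad v=x+\rho_jb .$$

For $\|v\|\le2\rho_j$, including $v=0$, this is the affine isometry $U_{S_j}v-\rho_jb$. For $\|v\|\ge\rho_{j-1}/4$ it is the identity. In particular, it is the identity for $\|x\|\ge\rho_{j-1}/3$.

The map $\Phi_j$ rotates each sphere about $-\rho_jb$. It is thus a diffeomorphism, and its inverse has the same form with $A_{S_j}^T$. By Lemma 3.1, both have derivative $O(1)$, and $\|\Phi_j''\|=O(1/\|v\|)$.

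Let $\Psi_j=\Phi_j\circ\dots\circ\Phi_1$, with $\Psi_0$ the identity. Then

$$\|\Psi_j(x)\|\ge\rho_j/2\quad\Longrightarrow\quad\Psi_i=\Psi_j\text{ for all }i\ge j\text{ on a neighborhood of }x. \tag{3.12}$$

Given $x$, let $j$ be the first index, if there is one, for which $v=\Psi_{j-1}(x)+\rho_jb$ has norm at least $2\rho_j$. The earlier factors are locally affine isometries. Also $\rho_j\le\|\Psi_j(x)\|\le\frac32\|v\|$, so the later factors are locally the identity. At each point, therefore, at most one factor is not locally an affine isometry. It follows that all the $\Psi_i$ and their inverses have Lipschitz constant $O(1)$.

Since $\Phi_j$ moves points by at most $\rho_{j-1}$, the $\Psi_i$ converge uniformly to a map $\Phi$ with the same two-sided Lipschitz bounds. It is onto, because any limit point of the bounded sequence $\Psi_i^{-1}(y)$ is mapped to $y$. Let $x^*=\Phi^{-1}(0)$. For $x\ne x^*$ the index $j$ above exists. So $\Phi$ is smooth near $x$, and $\|\Phi''(x)\|=O(1/\|\Phi(x)\|)$.

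Set $F=\|\Phi\|^\nu\Phi$. This is a homeomorphism with $F_0=x_0$, $\|F\|^\gamma=\|\Phi\|$ and $J(x^*)=0$. For $x\ne x^*$,

$$J=\|\Phi\|^\nu\Big(I+\nu\frac{\Phi\Phi^T}{\|\Phi\|^2}\Big)\Phi'.$$

This gives (3.10), together with $\|J(x)\|=O(\|x-x^*\|^\nu)$ and $\|J'(x)\|=O(\|x-x^*\|^{\nu-1})$. To obtain (1.2), let $\|x-x^*\|\ge\|\tilde x-x^*\|$. Use the first bound if $\|x-\tilde x\|\ge\frac12\|x-x^*\|$, and integrate the second along the segment otherwise.

It remains to choose the $S_j$. We use stages $j=1,2,\dots$, each ending after $m$ function values or at a Jacobian request. In stage $j$ the map $\Psi_{j-1}$ is known. For each queried point $x$, we submit $v=\Psi_{j-1}(x)+\rho_jb$ to the procedure of Lemma 3.3, with the value of $s$ that appears in $\Phi_j$ (take $s=\ell$ if $v=0$). The reply determines $\Psi_j(x)$.

We have $\|\Psi_j(x)\|\ge\rho_j/2$. This follows from (3.2) if $\|v\|\le2\rho_j$, and from the triangle inequality otherwise. By (3.12), $\Phi=\Psi_j$ near $x$ whatever the later choices are, so we can return $F(x)$. At the end of the stage we fix $S_j$, which also determines a requested Jacobian.

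A query made after $N_J$ Jacobians and $N_F$ function values belongs to a stage $j\le1+N_J+N_F/m$. Since $8(1+\Lambda)\le248m$, we obtain (3.11). $\square$

Theorems 2.4 and 3.8 show that, on this class and for $m\le(n-1)/3$, the best deterministic rate with $m$ function values per Jacobian is linear. Its factor per Jacobian is $(m+1)^{-\Theta(1)}$, with constants depending only on $\nu$.

## 4 Conclusion

Along a Hölderian regular Newton path, nesting the MLM correction reduces the number of Jacobians from order $1+L$ to order $1+L/\log(1+m)$, at the price of $m$ function values per Jacobian. Under (1.8) and the dimension conditions of Corollary 3.7, no algorithm does better by more than a constant factor. In that range, any fixed number of extra steps changes the worst-case count only by a constant. The best deterministic derivative-free method gains a factor of order $\log n$ over finite-difference LM steps, once $L$ is at least of order $\log n$.

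The results count evaluations in exact arithmetic, and Algorithm 2.1 uses the constants $\kappa,\nu,c,\gamma$. For systems that are regular everywhere except at the solution, we have proved a lower bound only at the order $\gamma=1/(1+\nu)$. We make no claim about systems whose Jacobian is rank deficient along the path.
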